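\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\title{Universal Conditions on a $\forall\exists^*$ Theory:\\ NEXPTIME or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\htau}{\hat\tau}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\htheta}{\hat\theta}
\newcommand{\heta}{\hat\eta}
\newcommand{\clock}{\hat\psi^{\mathrm{clock}}}
\newcommand{\usat}{\ensuremath{\htau\mbox{-}\mathsf{USAT}}}
\newcommand{\fusat}{\ensuremath{\htau\mbox{-}\mathsf{FinUSAT}}}
\newcommand{\RE}{\ensuremath{\mathrm{RE}}}
\newcommand{\CORE}{\ensuremath{\mathrm{coRE}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\NEXP}{\ensuremath{\mathrm{NEXPTIME}}}
\newcommand{\B}{\mathcal B}
\newcommand{\tree}{\mathfrak T}
\newcommand{\decisionproblem}[3]{
\medskip
\begin{tabular}{lp{0.75\textwidth}}
\textit{Problem:} & #1 \\
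\textit{Input:} & #2 \\
\textit{Question:} & #3
\end{tabular}
\medskip
}

\begin{document}

\maketitle

\begin{abstract}
Universal first-order conditions can make a modal logic undecidable, by exploiting the demands for witnesses that modal formulas make. We determine exactly which demands can be exploited, when the conditions are part of the input and may use new relation symbols. Fix any finite relational theory whose axioms have prefix $\forall^*$ or $\forall\exists^*$, for example a universal frame condition together with a modal formula in normal form. We prove that satisfiability of $\exists^*\forall^*$ sentences modulo this theory is either in \NEXP\ or \CORE-complete. The first case holds if and only if the theory has finite Ramsey degrees, and if and only if it is inconsistent with one explicit sentence. Finite satisfiability is either in \NEXP\ or \RE-complete.
\end{abstract}

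\section{Introduction}

Many of the modal logics that occur in computer science are given by first-order conditions on frames. Since Ladner~\cite{Ladner}, their satisfiability problems have been studied first one at a time, and later in whole families. Hemaspaandra and Schnoor~\cite{HS08,HS11} proposed to classify all of these logics, beginning with the question of which ones are decidable. They showed that a universal frame condition is enough for undecidability. On the other hand, a universal condition on one relation gives a decidable logic if it is Horn~\cite{MOK} or if it implies transitivity~\cite{MO}.

The undecidability proofs in this area have two ingredients. Universal conditions describe the local shape of a grid. They cannot make the grid large, and on their own they lie in the decidable class $\exists^*\forall^*$ of Bernays, Sch\"onfinkel and Ramsey~\cite{Ramsey}. Growth comes from the modal formula, which demands witnesses for every world. Some demands can be exploited in this way and others cannot. The demand that every world has a successor can. If the relation is known to be transitive, the same demand is harmless, since Ramsey's theorem thins out every infinite chain to a homogeneous one.

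Our goal is to find the exact border between these two behaviors. We fix a theory that consists of universal axioms and of demands $\forall x\exists y_1\dots y_n$ with a quantifier-free matrix. We then ask whether a given $\exists^*\forall^*$ sentence is consistent with it. Such theories include modal formulas over universal frame classes, with any number of modalities, which may be converse, graded or polyadic. They also include the usual normal forms of two-variable sentences, and finite universal theories of unary functions.

We classify every such theory individually. Say that an element \emph{forces} a set if one cannot keep supplying witnesses, starting from this element, without entering the set. If there is a bound on the number of disjoint sets that one element can force, then the problem is in \NEXP, and so is no harder than it is without any theory. If there is no bound, then it is \CORE-complete. No complexity in between occurs. Moreover, undecidability always has the same cause: the theory is consistent with one specific sentence, which extracts an infinite successor chain from the demands.

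The input sentence may mention all predicates of the theory, and may introduce new ones. Our theorem therefore concerns a uniform satisfiability problem. It does not classify the logics of single fixed frame conditions, for which no algorithmic classification exists~\cite{Michaliszyn}.

\section{Preliminaries}\label{sect:preliminaries}

Signatures are relational, apart from constants where we mention them, and equality is allowed. As in~\cite{HS11}, first-order formulas carry a hat. A \emph{witness theory} is a sentence
$$\htau\ =\ \htheta\ \wedge\ \forall x\exists y_1\dots y_n\,\heta(x,\bar y),$$
where $\htheta$ is universal, $\heta$ is quantifier-free, and $n\geq1$. Every finite conjunction of $\forall^*$ and $\forall\exists^*$ sentences can be written in this form. For a fixed witness theory $\htau$ we study the following problem, and its variant \fusat, which asks for a finite model.

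\decisionproblem{\usat}{An $\exists^*\forall^*$ sentence $\hpsi$, over the relation symbols of $\htau$ and any further relation symbols}{Does $\htau\wedge\hpsi$ have a model?}

For example, let $\phi$ be a modal formula and fix a universal condition on the accessibility relation $R$. Take a unary predicate $P_\chi$ for each subformula $\chi$ of $\phi$. Add to the frame condition the axioms for the Boolean connectives and, for each subformula $\Box\chi$, the axioms
$$\forall xy\,(P_{\Box\chi}(x)\wedge xRy\to P_\chi(y)),\qquad
\forall x\exists y\,(\neg P_{\Box\chi}(x)\to xRy\wedge\neg P_\chi(y)).$$
The result is a witness theory. The inputs $\exists xP_\phi(x)$ and $\forall xP_\phi(x)$ express local and global satisfiability of $\phi$, and further conjuncts of the input restrict the models.

From now on, a \emph{model} is a model of $\htau$, possibly with additional relations. A \emph{step} is a tuple $(x,\bar y)$ that satisfies $\heta$, and we then call $\bar y$ a \emph{witness tuple} of $x$. A set is \emph{closed} if each of its elements has a witness tuple inside it. Nonempty closed sets are models. A \emph{witness tree} of depth $d$ at $x$ is a map from the complete $n$-ary tree of depth $d$ into the model that sends the top vertex to $x$, and sends each inner vertex together with its children to a step. For a set $U$, let
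$$A(U)=U\cup\set{x\mid\text{every witness tuple of $x$ has an entry in $U$}}.$$
The map $A$ is monotone and $A(\emptyset)=\emptyset$. By induction, $x\in A^d(U)$ if and only if every witness tree of depth $d$ at $x$ meets $U$. We say that $x$ \emph{forces} $U$ if this holds for some $d$. A closed set containing $x$ meets every set that $x$ forces.

\begin{definition}
The theory $\htau$ is \emph{tame} if there is a number $h$ such that no element of any model forces more than $h$ pairwise disjoint sets. It is \emph{finitely tame} if there is such a number for the finite models.
\end{definition}

A \emph{pointed} model has finitely many constants $a_1,\dots,a_m$, where $m\geq1$, called its \emph{roots}. A \emph{descendant} of a pointed model $M$ is a model of the same signature that satisfies all universal sentences true in $M$. Equivalently, every existential sentence true in the descendant is true in $M$. Thus witness trees can be copied back from a descendant to $M$, preserving finitely many relations. A \emph{coloring} of $M^k$ is a partition into finitely many relations.

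\begin{definition}
The theory $\htau$ has \emph{finite Ramsey degree for $k$-tuples} if for each $m$ there is a number $b(k,m)$ with the following property. Every model with $m$ roots, expanded by a coloring of its $k$-tuples, has a descendant in which at most $b(k,m)$ colors occur.
\end{definition}

A \emph{domino system} is a finite set of tiles with a horizontal and a vertical compatibility relation. We use three classical results. Deciding whether a domino system tiles $\mathbb N\times\mathbb N$ is \CORE-complete~\cite{Berger}. Deciding whether it tiles some finite square torus is \RE-complete~\cite{GK}. The monadic second-order theory of the infinite complete $m$-ary tree is decidable, uniformly in $m$~\cite{Rabin}.

\section{Relation with previous work}\label{sect:previous}

The undecidability results of~\cite{Hemaspaandra96,HS11,MOK} choose the frame condition and the modal formula together, so that successors in a grid are given by single modal steps. The uniform problem, in which both are part of the input, is \CORE-complete~\cite{HS11}. Levy and Rousset~\cite{LR} found a similar effect when recursive rules are added to description logics. In our lower bound the demands are prescribed, and all we know is that many disjoint sets are forced. They may be forced in different models and after arbitrarily many steps. The main work is to turn this into a successor chain. Once there is a chain, we place tiles on pairs of its elements. This is a standard device~\cite{BGG}, which Michaliszyn~\cite{Michaliszyn} also uses.

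The closest positive result is due to Michaliszyn and Otop~\cite{MO}, who prove decidability for every class of transitive frames defined by a universal sentence. Elad, Padon and Shoham~\cite{EPS} and Elad and Shoham~\cite{ES} prove decidability for particular first-order fragments with infinity axioms, using finitely represented infinite models. Feller et al.~\cite{FLOR} derive decidability from the existence of models of finite width. All of these give sufficient conditions. Our condition is necessary and sufficient, and it does not assume that the theory provides an order or a transitive relation.

Several of our tools are borrowed. The notion of Ramsey degree is adapted from structural Ramsey theory (see~\cite{KPT}). Our tree models use products of ultrafilters and the composition method~\cite{Shelah}. Deciding satisfiability by guessing relations that depend only on the pattern of a tuple is the method of Ramsey~\cite{Ramsey}, developed further in~\cite{BPT}. The new steps are the polynomial speed-up of forcing in Lemma~\ref{lemma:speedup}, and the passage from elements to tuples in Theorem~\ref{theorem:ramsey}.

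\section{Main Result}\label{sect:main}

The sentence $\clock$ in the following theorem is an $\exists^*\forall^*$ sentence that depends only on $\heta$. It is written out in Definition~\ref{def:clock}.

\begin{theorem}\label{theorem:main}
For every witness theory $\htau$, the following are equivalent:
\begin{enumerate}
\item $\htau$ is tame,
\item $\htau$ has finite Ramsey degree for $k$-tuples, for every $k$,
\item \usat\ is in \NEXP,
\item \usat\ is decidable,
\item $\htau\wedge\clock$ is unsatisfiable.
\end{enumerate}
If these conditions fail, then \usat\ is \CORE-complete.
\end{theorem}

The upper bound cannot be improved in general, as the problem is \NEXP-hard for the trivial theory~\cite{Lewis}. If we bound the number of variables and the arities in the input, the proof gives \NP\ in the tame case. The other case remains \CORE-complete for a sufficiently large bound.

\begin{theorem}\label{theorem:finite}
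If a witness theory $\htau$ is finitely tame, then \fusat\ is in \NEXP. Otherwise it is \RE-complete.
\end{theorem}

Hence decidability of \usat\ implies that of \fusat. For fixed frame conditions, the corresponding implication fails~\cite{MOW}. Theorem~\ref{theorem:main} also shows that decidability can always be certified, namely by a first-order refutation of $\htau\wedge\clock$.

\begin{corollary}\label{cor:uniform}
The set of witness theories $\htau$ for which \usat\ is decidable is \RE-complete. A single algorithm decides satisfiability of $\htau\wedge\hpsi$ for all theories $\htau$ in this set and all $\exists^*\forall^*$ sentences $\hpsi$.
\end{corollary}

As an example, we recover the decidability of satisfiability in~\cite{MO}, with auxiliary relations allowed.

\begin{corollary}\label{cor:transitive}
Let $\hpsi$ be an $\exists^*\forall^*$ sentence over $R$ and further relation symbols. Local and global modal satisfiability are decidable over the transitive frames that can be expanded to satisfy $\hpsi$.
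\end{corollary}

\section{Proof of the main result}\label{sect:proof}

\subsection{Forcing and minimal models}

One might hope that forcing many disjoint sets always comes from a long chain of disjoint sets, each of which forces the next in one step. The following structure shows that this is not so, even for two ordinary modalities.

\begin{example}
Call the intervals $[j2^v,(j+1)2^v)$ of $\mathbb N$ blocks, and call the two halves of a block siblings. The $R_1$-successors of $x$ form the sibling of the largest block that ends at $x$. The $R_2$-successors form the sibling of the largest block that begins at $x$; for $x=0$ take $\set1$. Every element demands a successor of each kind. By induction on blocks, every element forces every singleton.

Suppose that $X_0,\dots,X_5$ are disjoint and nonempty, with $X_i\subseteq A(X_{i+1})$ for $i\leq 4$. None of $X_0,\dots,X_4$ contains a block of size at least four, since an inner element of that block has all its successors in the block. Passing from $X_0$ to $X_4$ along successor sets of size at most two, we obtain five distinct elements of one block of size four. So no such chain exists.
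\end{example}

The proof has four parts.

\begin{enumerate}
\item If $\htau$ is not tame, we find an element that forces disjoint sets $Q_1,Q_2,\dots$, where $Q_i$ is forced within $i^4$ steps.
\item Tuples of elements from $Q_1,\dots,Q_i$ can then count the steps needed to reach $Q_{i+1}$. This lets a universal sentence enforce an infinite successor chain.
\item If $\htau$ is tame, we unfold a model into a highly symmetric tree. The symmetry reduces colorings of tuples to colorings of steps, which gives finite Ramsey degrees.
\item Using these degrees, we show that finitely many templates suffice to build models for all inputs. This gives the \NEXP\ algorithm.
\end{enumerate}

Both directions use the next two lemmas. Note that for predicates $U,V$ and a root $a$, the statements $a\in A^d(U)$ and $V\subseteq A(U)$ are universal sentences. They therefore pass to descendants. In particular, a set forced by a root stays nonempty.

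\begin{lemma}\label{lemma:compact}
Let $\Gamma$ be a set of universal sentences with constants $a_1,\dots,a_m$ that contains $\htheta$. Suppose that for each $d$, some structure satisfies $\Gamma$ and contains witness trees of depth $d$ at all $a_i$. Then $\Gamma\cup\set\htau$ is satisfiable.
\end{lemma}

\begin{proof}
Add constants for the vertices of $m$ infinite witness trees at the $a_i$, and state that their steps satisfy $\heta$. By compactness, this is consistent with $\Gamma$. The substructure on the constants satisfies $\Gamma$ and $\htau$.\qed
\end{proof}

A pointed model is \emph{minimal} if all its descendants satisfy exactly the same universal sentences as it does.

\begin{lemma}\label{lemma:minimal}
Every pointed model has a minimal descendant. In a minimal model, every nonempty set defined by a quantifier-free formula is forced by some root.
\end{lemma}

\begin{proof}
By Zorn's lemma and compactness, the universal theory of the model extends to a maximal set of universal sentences consistent with $\htau$. Any model of this set is minimal. If no root forces $U$, then all roots have witness trees of every depth that avoid $U$. Lemma~\ref{lemma:compact} then gives a descendant in which $U$ is empty.\qed
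\end{proof}

\subsection{Expressing a clock: Combinatorial aspects}

In a finite model with no proper closed subset containing $a$, we have $A(U)\neq U$ for every nonempty $U$ with $a\notin U$. We need a substitute for this in infinite models.

\begin{definition}
An \emph{expanding algebra} on a model with one root $a$ is a Boolean algebra $\B$ of subsets with a monotone map $\alpha\colon\B\to\B$ such that $U\subseteq\alpha(U)\subseteq A(U)$ for all $U\in\B$, and $\alpha(U)\neq U$ whenever $U\neq\emptyset$ and $a\notin U$.
\end{definition}

\begin{lemma}\label{lemma:algebra}
If $\htau$ is not tame, then for each $H\in\mathbb N$ some model carries an expanding algebra with $H$ pairwise disjoint nonempty members.
\end{lemma}

\begin{proof}
A \emph{state} is a minimal model with one root $a$ and a set of additional unary predicates. We call Boolean combinations of these predicates \emph{named} sets. A state $N'$ \emph{extends} $N$ if a reduct of $N'$ is a descendant of $N$. By minimality, the two then agree on all universal sentences in the signature of $N$. Every chain of states has an upper bound, by compactness and Lemma~\ref{lemma:minimal}.

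Call a named set $U$ \emph{settled} if there is a named $V$ with $U\subseteq V\subseteq A(U)$ such that, in every extension, all named subsets of $A(U)$ are contained in $V$. A settled set stays settled in extensions. We claim that every named set $U$ is settled in some extension.

Suppose not. We build a chain of states with named sets $V_\xi\subseteq A(U)$, for $\xi<\omega_1$. At stage $\xi$, take an upper bound of the earlier states, give its set $A(U)$ a new name $V$, and pass to a minimal descendant. There $V\subseteq A(U)$, and $V$ contains $U$ and all earlier sets $V_{\xi'}$. Since $U$ is not settled, some extension has a named set $V_\xi$ with $V\subsetneq V_\xi\subseteq A(U)$. In an upper bound of the whole chain, the differences $V_\xi\setminus V$ from the various stages are uncountably many disjoint nonempty named sets. By Lemma~\ref{lemma:minimal}, the root forces each of them. But the root lies in a countable closed set. This contradiction proves the claim.

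Now start with a model in which $a$ forces $H$ disjoint sets, name them, and pass to a state. Settle all its named sets one after another, taking upper bounds at limits. Repeat this $\omega$ times and take an upper bound $N$. All named sets of $N$ are settled. Let $\B$ consist of the named sets, and let $\alpha(U)$ be the set $V$ that settles $U$. This is the largest named subset of $A(U)$, so $\alpha$ is monotone.

Let $U\in\B$ be nonempty with $a\notin U$. Then $a$ forces $U$. Choose the least $d$ such that $a\in A^d(U)$ holds in some descendant of $N$; we have $d\geq1$. In this descendant, give $A(U)$ the name $V$, and pass to a minimal descendant. This is an extension of $N$ in which $U\subseteq V\subseteq A(U)$ and $a\in A^{d-1}(V)$. The choice of $d$ gives $V\neq U$. Since $V\subseteq\alpha(U)$, we have $\alpha(U)\neq U$ in the extension, and hence in $N$.\qed
\end{proof}

In the next two lemmas, all sets belong to a fixed expanding algebra. The first one shows that one more forced set costs only quadratically many steps.

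\begin{lemma}\label{lemma:onemore}
Let $P_1,\dots,P_m$ be pairwise disjoint, where $m\geq1$, and put $e=2m^2$. Let $V$ be nonempty, with $a\notin\alpha^e(V)$ and $V\subseteq\alpha^d(P_i)$ for all $i$. Then there are a nonempty $V'\subseteq\alpha^e(V)$ and sets $P'_i\subseteq P_i\setminus V'$ such that $V'\subseteq\alpha^{d+e}(P'_i)$ for all $i$.
\end{lemma}

\begin{proof}
Assume that the conclusion fails. Then the following hold.
\begin{enumerate}
\item[(a)] $\alpha^e(V)\subseteq P_1\cup\dots\cup P_m$.
\item[(b)] If $W\subseteq P_i\cap\alpha^t(V)$ and $t+s\leq e$, then $\alpha^s(W)\cap P_i=W$.
\end{enumerate}
Indeed, if (a) fails, take $V'=\alpha^e(V)\setminus\bigcup_iP_i$ and keep all $P_i$. If (b) fails, take $V'=(\alpha^s(W)\cap P_i)\setminus W$, replace $P_i$ by $W$, and keep the other sets.

For $r=0,\dots,m$ we construct a nonempty $Y_r\subseteq\alpha^{rm}(V)$ such that $\alpha^{e-2rm}(Y_r)$ is disjoint from at least $r$ of the sets $P_i$. For $r=m$ this contradicts (a). Put $Y_0=V$, and suppose that $Y_r$ is given with $r<m$.

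By (a), $Y_r$ meets some $P_i$. For a nonempty $W\subseteq Y_r\cap P_i$, let
$$I_k(W)=\set{j\mid\alpha^k(W)\cap P_j\neq\emptyset}\qquad(0\leq k\leq m).$$
Choose $W$ so that the sum of the sizes of these sets is least. Then $I_k(W')=I_k(W)$ for all $k$ and all nonempty $W'\subseteq W$. The $m+1$ sets $I_k(W)$ are nonempty and increasing, so $I_k(W)=I_{k+1}(W)$ for some $k<m$. As $a\notin\alpha^k(W)$, we have $\alpha^{k+1}(W)\neq\alpha^k(W)$. By (a) there is an index $j$ such that
$$Y=\big(\alpha^{k+1}(W)\setminus\alpha^k(W)\big)\cap P_j$$
is nonempty. Note that $j\in I_k(W)$ and $Y\subseteq\alpha^m(Y_r)\subseteq\alpha^{(r+1)m}(V)$.

Let $s=e-2(r+1)m$. The set $\alpha^s(Y)$ lies in $\alpha^{e-2rm}(Y_r)$, so it avoids the $r$ sets avoided before. The set $P_i$ is not among those, and we show that it is avoided too. Suppose that $W'=\alpha^s(Y)\cap P_i$ is nonempty. By (b),
$$W'\subseteq\alpha^{s+m}(W)\cap P_i=W.$$
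Hence $j\in I_k(W')$, that is, $Z=\alpha^k(W')\cap P_j$ is nonempty. Since $(r+1)m+k+s\leq e$, we can apply (b) to $Y$, and get $Z\subseteq\alpha^{k+s}(Y)\cap P_j=Y$. But $Z\subseteq\alpha^k(W)$, which is disjoint from $Y$. So $W'$ is empty, and we can put $Y_{r+1}=Y$.\qed
\end{proof}

\begin{lemma}\label{lemma:speedup}
For each $r$ there is an $H$ with the following property. If an expanding algebra has $H$ pairwise disjoint nonempty members, then there are pairwise disjoint sets $Q_1,\dots,Q_r$ and an element $c\in Q_1$ with $c\in A^{i^4}(Q_i)$ for all $i$.
\end{lemma}

\begin{proof}
Let $H$ exceed the number of vertices of a witness tree of depth $r^4$. One of the given sets, call it $V_{r+1}$, is avoided by such a tree at $a$. Thus $a\notin\alpha^{r^4}(V_{r+1})$.

For $i=r,r-1,\dots,1$, we find a nonempty $V_i\subseteq\alpha^{i^3}(V_{i+1})$ and a family $\mathcal P_i$ of $i$ disjoint sets with $V_i\subseteq\alpha^{i^3}(P)$ for all $P\in\mathcal P_i$. Each member of $\mathcal P_i$ will lie within one cell of the finite partition generated by $\mathcal P_{i+1},\dots,\mathcal P_r$.

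To do so, let $V=P_1$ be a nonempty intersection of $V_{i+1}$ with a cell, and apply Lemma~\ref{lemma:onemore} for $m=1,\dots,i-1$. After each application, shrink $V'$ to a nonempty intersection with a cell, and use the result both as the new $V$ and as $P_{m+1}$. The last $V$ is $V_i$. The exponents add up to $\sum_{m<i}2m^2\leq i^3$. Since $\sum_{i\leq r}i^3\leq r^4$, the hypothesis on $a$ holds in every application.

We have $\mathcal P_1=\set{V_1}$. Any $c\in V_1$ lies in $\alpha^{1^3+\dots+i^3}(P)\subseteq A^{i^4}(P)$ for all $P\in\mathcal P_i$. Now choose $Q_i\in\mathcal P_i$ for $i=1,\dots,r$ in turn. Each of the $i-1$ earlier choices meets at most one member of $\mathcal P_i$, so $Q_i$ can be chosen disjoint from them.\qed
\end{proof}

\subsection{Expressing a clock: Universal first-order aspects}

The next sentence uses new binary symbols $<$ and $S$, and a new symbol $F$ of arity nine. The intended meaning of $F(p;\bar t;x)$ is that $x$ forces the set after the one containing $p$, within the number of steps given by the seven digits $\bar t$.

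\begin{definition}\label{def:clock}
The sentence $\clock$ states that there are $c,c'$ such that the following hold, with all other variables universally quantified:
\begin{enumerate}
\item[(C1)] $\neg(x<y\wedge y<x)$, and $x<z\to(x<y\vee y<z)$,
\item[(C2)] $S(c,c')$, and $S(x,y)\to\big(x<y\wedge\neg(x<z\wedge z<y)\big)$,
\item[(C3)] $S(p',p)\to F(p;p,\dots,p;c)$,
\item[(C4)] $F(p;c,\dots,c;x)\to S(p,x)$,
\item[(C5)] for each $l=1,\dots,7$,
\begin{align*}
&F(p;t_1,\dots,t_{l-1},u,c,\dots,c;x)\wedge S(u',u)\wedge\heta(x,\bar y)\\
&\qquad\to\ S(p,x)\vee\bigvee_{j=1}^nF(p;t_1,\dots,t_{l-1},u',p,\dots,p;y_j).
\end{align*}
\end{enumerate}
\end{definition}

By (C1), incomparability under $<$ is an equivalence relation $\sim$ whose classes are linearly ordered. By (C2), $S$ only leads from a class to its immediate successor.

\begin{lemma}\label{lemma:clocksat}
If $\htau$ is not tame, then $\htau\wedge\clock$ is satisfiable.
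\end{lemma}

\begin{proof}
By Lemmas~\ref{lemma:algebra} and~\ref{lemma:speedup} and compactness, some model has disjoint sets $Q_1,Q_2,\dots$ and an element $c\in Q_1$ with $c\in A^{i^4}(Q_i)$ for all $i$. Give the elements of $Q_i$ index $i$, give all others index $0$, and let $<$ compare indices. Let $S=\bigcup_iQ_i\times Q_{i+1}$, and choose $c'\in Q_2$. Let $F(p;\bar t;x)$ hold if $p$ has an index $i\geq2$, each $t_l$ has an index $j_l\in\set{1,\dots,i}$, and
$$x\in A^v(Q_{i+1}),\qquad\text{where }v=\sum_{l=1}^7(j_l-1)\,i^{7-l}.$$
Conditions (C1) and (C2) are clear. Condition (C3) holds since $(i+1)^4\leq i^7-1$ for $i\geq2$, and (C4) is the case $v=0$. In (C5), the value of the digits drops from $v$ to $v-1$. If $x\in A^v(Q_{i+1})\setminus Q_{i+1}$, then every witness tuple of $x$ meets $A^{v-1}(Q_{i+1})$. So (C5) holds as well.\qed
\end{proof}

\begin{lemma}\label{lemma:chain}
In a model of $\htau\wedge\clock$, every $S$-path $c=p_1,\dots,p_i$ with $i\geq2$ can be extended by one element. Hence an infinite $S$-path starts at $c$.
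\end{lemma}

\begin{proof}
Suppose that $p=p_i$ has no $S$-successor. Go through the tuples $\bar t\in\set{p_1,\dots,p_i}^7$ in decreasing lexicographic order. For each of them there is an $x$ with $F(p;\bar t;x)$. This holds for the first tuple by (C3). It passes from each tuple to the next by (C5), because $x$ has a witness tuple. For the last tuple, (C4) gives $S(p,x)$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{theorem:hard}
If $\htau\wedge\clock$ is satisfiable, then \usat\ is \CORE-hard.
\end{theorem}

\begin{proof}
Given a domino system, take a unary symbol $Z$ and a binary symbol for each tile. Add the following universal conditions to $\clock$, in the scope of $c$. The set $Z$ contains $c$ and is closed under $S$-successors. Every pair in $Z^2$ carries exactly one tile. For $x,y\in Z$ with $S(x,x')$, the tiles of $(x,y)$ and $(x',y)$ are horizontally compatible, and those of $(y,x)$ and $(y,x')$ are vertically compatible.

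In a model of these conditions, the pairs $(p_i,p_j)$ from an infinite $S$-path starting at $c$ give a tiling. Conversely, let a tiling be given, and take any model of $\htau\wedge\clock$ with such a path. Let $Z$ be the union of the $\sim$-classes of the $p_i$. Give $(x,y)$ the tile at position $(i,j)$ if $x\sim p_i$ and $y\sim p_j$. The classes are distinct, and $x\sim p_i$ and $S(x,x')$ imply $x'\sim p_{i+1}$. So all conditions hold.\qed
\end{proof}

\subsection{Properties of tree models}\label{sect:tree}

We turn to the upper bound. The construction in this subsection works for every witness theory.

For a pointed model $M$, let $M^\#$ be its expansion by a symbol for every relation on $M$. If $N$ is a descendant of $M^\#$, then each $X\subseteq M^l$ has an interpretation $X^N\subseteq N^l$. The map $X\mapsto X^N$ respects Boolean operations. It also respects preimages under \emph{substitutions}, by which we mean the maps that permute, repeat and drop entries of tuples. The \emph{type} of $\bar b\in N^l$ is the ultrafilter $\set{X\subseteq M^l\mid\bar b\in X^N}$.

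\begin{lemma}\label{lemma:types}
Suppose that $\htau$ has finite Ramsey degree for $l$-tuples and that $M$ has $m$ roots. Then a minimal descendant $N$ of $M^\#$ realizes at most $b(l,m)$ types of $l$-tuples.
\end{lemma}

\begin{proof}
Otherwise some coloring of $M^l$ has more than $b(l,m)$ colors that are nonempty in $N$. One of them is empty in a descendant of $N$, contradicting minimality.\qed
\end{proof}

Let $M$ have $m\geq n$ roots. Define pointed models $M_w$ for $w\in\set{1,\dots,m}^*$ as follows. For the empty word, $M_\epsilon=M$. Let $N_w$ be a minimal descendant of $M_w^\#$. Let $M_{wi}$ be $N_w$ with new roots, namely a witness tuple of the $i$th root of $N_w$, padded to length $m$ by repeating its last entry.

Fix a map $\kappa\colon\mathbb Q\to\set{1,\dots,m}$ all of whose fibers are dense. A \emph{node} is a finite sequence $s$ of rationals. Its children $sq$ are ordered by $q$. We write $M_s$ and $N_s$ for the models indexed by the word $\kappa(s)$. A \emph{point} is a pair $(s,i)$ of a node and a \emph{component} $i\in\set{1,\dots,m}$; it stands for the $i$th root of $M_s$. The \emph{meet} of a tuple of points is the longest common prefix of their nodes. For two points we write $x\sqcap y$.

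We need two operations on ultrafilters. An ultrafilter $u$ on $M_{sq}^l=N_s^l$ has the \emph{image}
$$f_{s,sq}(u)=\set{X\subseteq M_s^l\mid X^{N_s}\in u}.$$
Composing these maps gives $f_{s',s}$ for every prefix $s'$ of $s$. If $N_s$ realizes only finitely many types of $l$-tuples, then $u$ contains the set of realizations of one of them, and $f_{s,sq}(u)$ is that type.

A \emph{distribution} of the positions $1,\dots,l$ assigns roots of $M_s$ to some positions, and divides the others into a sequence of nonempty groups $I_1,\dots,I_r$, where $r\geq0$. Let $v_j$ be an ultrafilter on $M_s^{I_j}$. The \emph{product} of the $v_j$ is the ultrafilter of all $X\subseteq M_s^l$ with the following property: for $v_1$-almost all $\bar x_1$, \dots, for $v_r$-almost all $\bar x_r$, the tuple assembled from the assigned roots and the $\bar x_j$ belongs to $X$.

Both operations commute with substitutions. For products, this means that the substitution is applied within each group, and that groups which become empty are omitted. This is correct because their quantifiers become vacuous.

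Let $\bar p$ be an $l$-tuple of points whose nodes have the prefix $s$. We define an ultrafilter $u_s(\bar p)$ on $M_s^l$, by induction on the largest distance of these nodes from $s$. An entry $(s,i)$ is assigned the $i$th root. The other entries are grouped into subtuples $\bar p_1,\dots,\bar p_r$ according to the children $sq_1<\dots<sq_r$ through which they are reached. Then $u_s(\bar p)$ is the product of the ultrafilters $f_{s,sq_j}(u_{sq_j}(\bar p_j))$. By induction, $u_s$ commutes with substitutions, and
\begin{equation}\label{eq:push}
u_\epsilon(\bar p)=f_{\epsilon,s}(u_s(\bar p)).
\end{equation}

\begin{definition}
The \emph{tree model} $\tree$ of $M$ has the points as its elements, and has the roots $(\epsilon,i)$. A relation $X$ of $M$ holds of $\bar p$ if $X\in u_\epsilon(\bar p)$. The equality symbol is interpreted by the same rule, as a relation $\approx$.
\end{definition}

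A \emph{symmetry} is a bijection on nodes that preserves the prefix order, the order of siblings, and $\kappa$. It acts on points without changing their components.

\begin{lemma}\label{lemma:tree}
The relation $\approx$ is a congruence, and $\tree/{\approx}$ is a descendant of $M$. If $\kappa(q)=i$, then $((sq,1),\dots,(sq,n))$ is a witness tuple of $(s,i)$. Symmetries are automorphisms of $\tree$.
\end{lemma}

\begin{proof}
Since $u_\epsilon$ commutes with substitutions, a quantifier-free formula holds of $\bar p$ exactly if its set of solutions in $M$ belongs to $u_\epsilon(\bar p)$. So $\tree$ satisfies the universal sentences true in $M$, including the congruence axioms for equality.

Let $\bar p=((s,i),(sq,1),\dots,(sq,n))$. Then $u_s(\bar p)$ is formed from the $i$th root and the type of one of its witness tuples in $N_s$. Hence it contains the set of steps of $M_s$. This property is preserved by images, because each $N_{s'}$ interprets the set of steps of $M_{s'}$ as its own set of steps. By~(\ref{eq:push}), $\bar p$ is a step of $\tree$. Finally, the definition of $u_\epsilon$ only uses data that symmetries preserve.\qed
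\end{proof}

For each $i$, let $\tree_i$ be a set of representatives for $\approx$ that contains $(\epsilon,i)$. We regard it as a model with this single root. It inherits every coloring of tuples of points, whether or not the coloring respects $\approx$.

\subsection{From elements to tuples}

We first control the colors of steps, and then those of arbitrary tuples.

\begin{lemma}\label{lemma:steps}
Let $\htau$ be tame with bound $h$. Let $M$ be a model with one root $a$ and a coloring of its steps. Then there are at most $h$ colors such that $a$ has witness trees of every depth whose steps use only these colors.
\end{lemma}

\begin{proof}
Consider all descendants $N$ of the colored model, together with a partition $K_1,\dots,K_r$ of $N$ into sets forced by $a$, and sets $\Gamma_i$ that contain the colors of all steps starting in $K_i$. The value $r=1$ is possible, and always $r\leq h$. Choose these data with $r$ largest and, subject to this, with $\sum_i|\Gamma_i|$ least. Pick $\gamma_i\in\Gamma_i$. Let $G_d$ be the set of elements of $N$ that have a witness tree of depth $d$ using only $\gamma_1,\dots,\gamma_r$.

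Expand $N$ by all $K_i$ and $G_d$, and take a minimal descendant $N'$. We show by induction that $G_d$ holds everywhere in $N'$. This is clear for $d=0$. Suppose that it is true for $d$, but that the complement $B$ of $G_{d+1}$ is nonempty. All $K_i$ are nonempty, and by Lemma~\ref{lemma:minimal} each nonempty set $K_i\cap B$ or $K_i\setminus B$ is forced. As $r$ is largest, $B$ splits no $K_i$. So $K_i\subseteq B$ for some $i$.

In $N$, a step of color $\gamma_i$ whose witnesses lie in $G_d$ starts in $G_{d+1}$. This is a universal sentence, so it holds in $N'$. Therefore no step of color $\gamma_i$ starts in $K_i$ in $N'$. We could thus remove $\gamma_i$ from $\Gamma_i$, a contradiction.

So $a\in G_d$ holds in $N'$, and hence in $N$, for all $d$. The witness trees can be copied back to $M$.\qed
\end{proof}

\begin{theorem}\label{theorem:ramsey}
A tame witness theory has finite Ramsey degree for $k$-tuples, for every $k$.
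\end{theorem}

\begin{proof}
Let $h$ be the bound for tameness. For $k=1$, at most $mh$ colors occur in a minimal descendant, by Lemma~\ref{lemma:minimal}. Let $k\geq2$, and assume the claim for shorter tuples. Let $M$ be a model with $m$ roots and a coloring of $M^k$. By repeating a root we may assume $m\geq n$. Let $\tree$ be the tree model of $M$.

For a node $s$, let $\Lambda(s)$ be the set of colors of the $k$-tuples $\bar p$ with meet $s$. In the product defining $u_s(\bar p)$, every group has fewer than $k$ positions. By Lemma~\ref{lemma:types}, there are boundedly many choices for each factor. The number of distributions is bounded too. By~(\ref{eq:push}), we get $|\Lambda(s)|\leq C$ for a number $C$ that depends only on $\htau$, $k$ and $m$.

Color each step with the union of the sets $\Lambda(x\sqcap y)$, where $x$ and $y$ range over its entries. Apply Lemma~\ref{lemma:steps} to each $\tree_i$, and let $\Lambda$ be the union of all selected sets. Then $|\Lambda|\leq mh(n+1)^2C$. Call a set or tuple of points \emph{good} if $\Lambda(x\sqcap y)\subseteq\Lambda$ for all its members $x,y$, equal or not. Every root has witness trees of all depths in which each step is good. Symmetries preserve goodness.

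Given $d$, we construct witness trees of depth $d$ at all roots whose \emph{union} is good. We begin with the set of roots, which is good, and add one step at a time. We maintain that a point placed at depth $j$ has a witness tree of depth $d-j$ with good steps. Let $G$ be the finite good set built so far. Let $x\in G$ be placed at a vertex of depth $j<d$ that has no children yet. Choose a good step $(x,\bar y)$ whose witnesses have trees of depth $d-j-1$ with good steps.

There is a symmetry $g$ fixing $x$ such that, for all $z\in G$ and all entries $y$ of $\bar y$, the node $z\sqcap g(y)$ is a prefix of the node of $x$. To obtain it, consider each prefix $s$ of the node of $x$, including that node itself. Choose a $\kappa$-preserving order automorphism of $\mathbb Q$ that fixes the direction from $s$ towards $x$, if there is one. Let it move the other directions that $\bar y$ uses at $s$ away from the finitely many that $G$ uses. It exists by the back-and-forth method, since the fibers of $\kappa$ are dense. Let $g$ permute the subtrees at each such $s$ accordingly.

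Now $(x,g(\bar y))$ is a good step. Each node $z\sqcap g(y)$ is the shorter of $z\sqcap x$ and $x\sqcap g(y)$. So $G$ remains good when we add $g(\bar y)$, and the invariant is kept.

The meet of a tuple is the meet of two of its entries. Hence all $k$-tuples from a good set have their colors in $\Lambda$. By Lemma~\ref{lemma:tree}, the trees can be copied back to $M$. By Lemma~\ref{lemma:compact}, $M$ has a descendant that uses only colors from $\Lambda$.\qed
\end{proof}

\subsection{Membership in \NEXP}

We now describe models by data that do not depend on the input sentence. A \emph{labeled tree} is a finite rooted tree with ordered siblings, a label for every pair of comparable nodes (equal nodes included), and a set of points. A point is a node together with a label, its component. The \emph{shape} of a tuple of points is the isomorphism type of the labeled tree induced on the top node and the pairwise meets of the entries, with these entries marked as its points. Put $\ell=\max(6,n+1)$.

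\begin{definition}
A \emph{template} consists of a finite set $\mathcal S$ of shapes of $\ell$-tuples, a set $\mathcal W$ of admissible shapes of $(n+1)$-tuples, and a component, which determines a \emph{start point} at the top node. Here a shape or labeled tree is \emph{admissible} if all $\ell$-tuples of its points have shapes in $\mathcal S$. The template is \emph{productive} if, for each $d$, some admissible labeled tree contains a witness tree of depth $d$ at the start point, where the tuples with shapes in $\mathcal W$ count as steps.
\end{definition}

\begin{theorem}\label{theorem:nexp}
If $\htau$ has finite Ramsey degree for $k$-tuples for every $k$, then \usat\ is in \NEXP.
\end{theorem}

\begin{proof}
Up to renaming labels, there are finitely many templates with $|\mathcal S|\leq b(\ell,1)$. Since $\htau$ is fixed, the list of the productive ones can be built into the algorithm.

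Let the input be $\hpsi=\exists z_1\dots z_m\forall\bar x\,\hat\chi$, where we may assume $m\geq n$. Let $\hpsi'$ be the universal formula, with free variables $\bar z$, that combines $\forall\bar x\,\hat\chi$, $\htheta$ and the congruence axioms for equality. Let $k\geq n+1$ bound the arities and the number of variables of $\hpsi'$. We can take $k$ polynomial in $|\hpsi|$.

\emph{The algorithm.} Guess $m$ templates from the list. A \emph{pattern} of length $l\leq k$ assigns each of $l$ positions to one of the numbers $1,\dots,m$. For each $i$ that is used, it specifies a shape for the positions assigned to $i$, admissible for the $i$th template. These shapes have $O(k)$ nodes in total. So there are at most $m^k2^{O(k^2)}$ patterns, and they can be listed in exponential time. Substitutions map patterns to patterns.

For each relation symbol, including equality, guess a set of patterns of the appropriate length. Through substitutions, this gives every quantifier-free formula with $l$ variables a truth value on every pattern of length $l$. Accept if both of the following hold.
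\begin{itemize}
\item The matrix of $\hpsi'$ is true on all patterns in which each $z_i$ is the start point of the $i$th template.
\item For each $i$, the formula $\heta$ is true on all shapes in the set $\mathcal W$ of the $i$th template, read as patterns that assign all positions to $i$.
\end{itemize}
This takes exponential time, and polynomial time if $k$ is bounded.

\emph{Soundness.} Suppose that the algorithm accepts. Given $d$, take the disjoint union of the point sets of $m$ labeled trees provided by productivity. Every tuple of length at most $k$ has a pattern, and we interpret the relations by the guessed sets. After factoring out the congruence, the structure satisfies $\hpsi'$ and has witness trees of depth $d$ at all $z_i$. By Lemma~\ref{lemma:compact}, $\htau\wedge\hpsi$ is satisfiable.

\emph{Completeness.} Let $M$ satisfy $\htau\wedge\hpsi$, with values for $\bar z$ as its roots, and let $\tree$ be its tree model. For a node $s$, let $\Sigma_s$ be the set of all products, with at most $k$ positions, of types realized in $N_s$. It contains the realized types of length at most $k$ and is closed under substitutions within that length. By Lemma~\ref{lemma:types}, its size is bounded independently of $s$. For a proper prefix $s'$ of $s$, the map $f_{s',s}$ sends $\Sigma_s$ to realized types in $\Sigma_{s'}$.

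Number the members of each $\Sigma_s$ consecutively. Label the pair $(s,s)$ with the finite tables that describe, in this numbering, the realized types, the substitutions and the products. For a proper prefix $s'$, label $(s',s)$ with the tables of both nodes and the table of $f_{s',s}$. Only finitely many labels occur, so the shapes of $\ell$-tuples form a coloring of $\tree$.

Apply the Ramsey degree for $\ell$-tuples to $\tree_i$, and copy witness trees back from the descendant. We get a set $\mathcal S_i$ of at most $b(\ell,1)$ shapes that occur in $\tree$, such that $(\epsilon,i)$ has witness trees of every depth whose $\ell$-tuples all have shapes in $\mathcal S_i$. Let $\mathcal W_i$ consist of those shapes of steps of $\tree$ that are admissible for $\mathcal S_i$. With the start point $(\epsilon,i)$, this is a productive template from the list. Let the algorithm guess these templates.

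We assign a \emph{value} in $\Sigma_\epsilon$ to every pattern. Identify the top nodes of its shapes, which all carry the tables of $\epsilon$, and order their subtrees by $i$. Then evaluate from the leaves to the top as in the definition of $u_s$, using the tables in the labels for images and products.

Any three nodes of an admissible shape lie in the shape of six of its entries, and that shape occurs in $\tree$. So the tables fit together, and the image tables compose correctly along every chain of three nodes. Consequently a node other than the top one that has no point and only one child can be skipped without changing the value. Since the individual tables commute with substitutions, so does the value. For the shape of a tuple $\bar p$ of $\tree$, the value is $u_\epsilon(\bar p)$.

For each relation $X$ of $M$, including equality, guess the patterns whose value contains $X$. A quantifier-free formula is then true on a pattern exactly if its set of solutions in $M$ belongs to the value. At the start point of the $i$th template, the value concentrates on the $i$th root of $M$. So the first test succeeds. The second succeeds by the choice of $\mathcal W_i$.\qed
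\end{proof}

This completes the proof of Theorem~\ref{theorem:main}. Condition~1 implies~2 by Theorem~\ref{theorem:ramsey}, and~2 implies~3 by Theorem~\ref{theorem:nexp}. Clearly~3 implies~4. Condition~4 implies~5 by Theorem~\ref{theorem:hard}, and~5 implies~1 by Lemma~\ref{lemma:clocksat}. If the conditions fail, then \usat\ is \CORE-hard by Theorem~\ref{theorem:hard}. It is in \CORE\ by the completeness theorem for first-order logic.

\subsection{Finite models and uniformity}

It remains to prove the other statements of Section~\ref{sect:main}.

\begin{proof}[of Theorem~\ref{theorem:finite}]
Let $a$ be an element of a finite model, and let $N$ be an inclusion-minimal closed set containing $a$. Compute $A$ inside $N$. If $A(U)=U$, then $N\setminus U$ is closed. Hence the power set of $N$ with $\alpha=A$ is an expanding algebra. In particular, $a$ forces every singleton in $N$.

If $\htau$ is finitely tame with bound $h$, this gives $|N|\leq h$. A union of closed sets is closed. So if $\hpsi$ has $m\geq1$ existential variables and $\htau\wedge\hpsi$ has a finite model, it has one of size at most $mh$. This model can be guessed and checked in exponential time.

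Otherwise the sets $N$ are arbitrarily large, since $N$ meets every set that $a$ forces in the original model. Lemma~\ref{lemma:speedup} then gives sets $Q_1,\dots,Q_r$ in a finite model, for every $r$. Modify the sentence from Theorem~\ref{theorem:hard} as follows. Take a new unary symbol $E$, and add the premise $\neg E(p)$ to (C3). For $p,y\in Z$ with $E(p)$, require that $(p,y)$ has the same tile as $(c,y)$, and that $(y,p)$ has the same tile as $(y,c)$.

In a finite model, the proof of Lemma~\ref{lemma:chain} extends the path until it reaches some $p_r\in E$ with $r\geq2$. This must happen, since the path is strictly increasing. We obtain a tiling of the torus of side $r-1$. Conversely, given such a tiling, take a finite model with $Q_1,\dots,Q_r$. Put $E=Q_r$ and $Z=\bigcup_iQ_i$. Interpret the clock as in Lemma~\ref{lemma:clocksat}, with $F$ restricted to indices $i<r$, and assign tiles by indices modulo $r-1$. This satisfies the modified sentence. So \fusat\ is \RE-hard, and it is clearly in \RE.\qed
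\end{proof}

\begin{proof}[of Corollary~\ref{cor:uniform}]
The set is in \RE\ by condition~5 of Theorem~\ref{theorem:main}. For hardness, map a domino system to the theory consisting of $\forall x\exists y\,S(x,y)$ and the conditions on tiles from Theorem~\ref{theorem:hard}, imposed on all pairs. If there is no tiling, this theory has no model and is tame. If there is one, the theory has a model on $\mathbb N$ with the successor relation, in which $0$ forces every singleton.

For the second claim, let $\htau$ be tame and let $\htau\wedge\hpsi$ be satisfiable. Restrict the tree model in the proof of Theorem~\ref{theorem:nexp} to the nodes over $m$ rationals, one from each fiber of $\kappa$. By Lemma~\ref{lemma:tree}, this gives a model of $\htau\wedge\hpsi$ modulo $\approx$. Its relations are computed from tables of bounded size on the nodes and edges of the $m$-ary tree, together with a table at the top that lists the relations contained in each value. This computation is definable in monadic second-order logic, with the tables as unary predicates.

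For each size bound, Rabin's theorem therefore lets us decide whether some assignment of tables defines a structure satisfying $\htau\wedge\hpsi$, with equality read as a congruence. We try all bounds, and in parallel search for a refutation of $\htau\wedge\hpsi$. Exactly one of the two searches succeeds.\qed
\end{proof}

The last proof is a selection argument in the style of Fine~\cite{Fine}.

\begin{proof}[of Corollary~\ref{cor:transitive}]
By Corollary~\ref{cor:uniform}, it suffices to show that the witness theory of a modal formula over transitive frames is tame. In its models there are sets $P_1,\dots,P_n$ such that a set $X$ is closed exactly if every $x\in X$ with a successor in $P_j$ has one in $P_j\cap X$. Let $J(x)$ be the set of all $j$ for which $x$ has a successor in $P_j$. Put $h_0=1$ and $h_l=1+l\,h_{l-1}$. We show that, for any coloring of the worlds, $x$ lies in a closed set with at most $h_{|J(x)|}$ colors. Then $x$ forces at most $h_n$ disjoint sets.

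We use induction on $|J(x)|$. If $J(x)$ is empty, take $\set x$. Otherwise let $Z$ consist of $x$ and its successors $z$ with $J(z)=J(x)$. For $z\in Z$, put $C_z=\set z$. For all other successors $z$ of $x$ we have $J(z)\subsetneq J(x)$, and we let $C_z$ be the closed set given by induction. For $y\in Z$, let $O(y)$ be the set of pairs $(j,\Gamma)$ such that $\Gamma$ is the set of colors of $C_z$ for some successor $z\in P_j$ of $y$.

Choose $y_0\in Z$ with $O(y_0)$ inclusion-minimal. By transitivity, $O(z)=O(y_0)$ for all successors $z\in Z$ of $y_0$. For each $j\in J(x)$, pick $(j,\Gamma_j)\in O(y_0)$. Take $x$ together with all sets $C_z$, for successors $z$ of $y_0$, whose set of colors is one of the $\Gamma_j$. This union is closed and uses at most $h_{|J(x)|}$ colors.\qed
\end{proof}

\end{document}
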